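# Sharp limits on the interpolation bounds for the maximum delay margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ringh, Karlsson and Lindquist bound the maximum delay margin from below by a Pick matrix test, and raise the bound by a constant shift. We determine how far these bounds can be improved for unstable real rational scalar plants whose unstable poles and nonminimum phase zeros are simple and off the imaginary axis. The true margin is at most six times the unshifted bound, and a constant shift gains at most a factor four. Both constants are sharp. The best shifted bound can still be too small by a factor exceeding 5.1, and we characterize the plants for which it is exact. We also show that the margin lies between $2/\gamma$ and $2\pi/\gamma$, again with sharp constants, where $\gamma^2$ is an eigenvalue of an explicit matrix.

## I. Introduction

A linear time invariant controller for an unstable plant can in general tolerate only a limited range of delays. The supremum $\tau_{\max}$ of the $\tau$ for which one controller handles all delays in $[0,\tau]$ is the maximum delay margin.

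Middleton and Miller [5] gave upper bounds on $\tau_{\max}$, later refined in [6], which are tight for certain simple plants. Qi, Zhu and Chen [4] obtained lower bounds for general plants from a small gain condition with rational weights. Ringh, Karlsson and Lindquist [1] used the exact weight, which gives a bound $\tau_0$, and then introduced a constant shift. We write $\tau_{\rm sh}$ for the supremum of their bound over all such shifts. They observed numerically that the shift sometimes closes the gap to the upper bound, and left the explanation for future work. Frequency dependent shifts were studied in [2], [3]. These can approach $\tau_{\max}$, but the proof takes a nearly optimal design as the shift [2, Prop. 3]. To our knowledge, no plant independent bound on $\tau_{\max}/\tau_0$ has been published.

Under the assumptions in the abstract, we prove that
$$
\frac1\gamma\le\tau_0<\frac2\gamma\le\tau_{\max}\le\min\Big\{6\tau_0,\frac{2\pi}\gamma\Big\},
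\qquad \tau_{\rm sh}\le 4\tau_0 .
$$
Here $\gamma$ is the infimum of $\|sT(s)\|_\infty$ over stabilizing designs, and $T$ is the complementary sensitivity function. The constants $6$, $2\pi$ and $4$ are optimal, as is the constant in $2/\gamma\le\tau_{\max}$. We also answer the question of [1] by a necessary and sufficient condition for $\tau_{\rm sh}=\tau_{\max}$.

The upper bounds come from a nonlinear transformation that turns any robustly stabilizing design into a solution of a weighted Pick problem. It draws on two earlier ideas. One is the square root map of a slit plane, used for the gain margin in [7], [8]. The other is the replacement of a delay by a function whose phase it dominates, used in [5]. A related comparison gives a priori conservatism bounds for the Padé analysis of a fixed system [9].

Section II recalls the problem and the bounds of [1]. Section III proves the upper bounds on $\tau_{\max}$, and Section IV treats the shift. Section V gives the extremal examples. Section VI constructs controllers, and Section VII lists open questions. Technical lemmas are in the appendix.

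## II. The delay margin problem

Throughout, $P$ is a proper real rational scalar plant. Its poles $p_1,\dots,p_n$, $n\ge1$, and zeros $z_1,\dots,z_m$, $m\ge0$, in the closed right half plane are assumed to be simple and to lie in the open half plane $\mathbb C_+$. Put
$$v=(p_1,\dots,p_n,z_1,\dots,z_m),\qquad \sigma=(1,\dots,1,0,\dots,0),$$
with $n$ ones. As in [1], a controller $K$ is any quotient of functions in $\mathcal H_\infty=\mathcal H_\infty(\mathbb C_+)$. It stabilizes $P$ when $T=PK/(1+PK)$ is an *interpolant*, meaning that
$$T\in\mathcal H_\infty,\qquad T(v_j)=\sigma_j,\quad j=1,\dots,n+m. \tag{1}$$
It then stabilizes $Pe^{-ts}$ when
$$H_t=1-T+Te^{-ts} \tag{2}$$
is invertible in $\mathcal H_\infty$; cf. [3, Lemma 3]. Thus $\tau_{\max}$ is the supremum of the $\tau$ for which some interpolant makes $H_t$ invertible for all $t\in[0,\tau]$.

### A. The forbidden cuts

Let $C_\tau(\omega)$ be the set of $\zeta$ such that $1-\zeta+\zeta e^{-i\omega t}=0$ for some $t\in[0,\tau]$. For $0<\omega\tau<2\pi$ this is the cut
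$$C_\tau(\omega)=\{\tfrac12-iy:\ y\ge\tfrac12\cot(\omega\tau/2)\}. \tag{3}$$
For $\omega\tau\ge2\pi$ it is the whole line $\Re\zeta=\frac12$. Moreover, $C_\tau(0)$ is empty and $C_\tau(-\omega)$ is the conjugate of $C_\tau(\omega)$.

We assume no boundary regularity of $T$. A *cluster value* of $T$ at $i\omega$ is a limit of $T(s_k)$ with $s_k\in\mathbb C_+$ and $s_k\to i\omega$. Call $T\in\mathcal H_\infty$ *$\tau$-admissible* if

- **(S1)** $\limsup_{|s|\to\infty}\Re T(s)<\frac12$;
- **(S2)** for each $\omega\in\mathbb R$, no cluster value of $T$ at $i\omega$ lies in $C_\tau(\omega)$.

The following version of [2, Thm. 1] is proved in Appendix A.

**Lemma 1.** *Let $T\in\mathcal H_\infty$ and $\tau>0$. Then $H_t$ is invertible for all $t\in[0,\tau]$ if and only if $T$ is $\tau$-admissible. In that case $T$ is also admissible for some larger $\tau$, and its cluster values at $|\omega|\ge2\pi/\tau$ have real part less than $\frac12$.*

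### B. Lower bounds by interpolation

A *Schur function* is an element of the closed unit ball of $\mathcal H_\infty$. To the problem $f(v_j)=c_j$ belongs the Pick matrix
$$\Big[\frac{1-c_j\bar c_k}{v_j+\bar v_k}\Big]_{j,k=1}^{n+m}.$$
We use Pick's theorem in the following form [10, Ch. I].

- A Schur solution exists if and only if the matrix is positive semidefinite, and then a rational one exists.
- If the matrix is also singular, the solution is unique and is a Blaschke product of degree equal to the rank. Hence a Schur solution that is not inner implies positive definiteness.
- The matrix is positive definite if and only if there is a solution with $\|f\|_\infty<1$.

In the last case we may take $f$ rational, with $f(0)=0$ and relative degree at least any given $r$. To see this, let $\mu(s)=s/((s+\eta)(1+\eta s)^r)$ with $\eta>0$ small, interpolate $c_j/\mu(v_j)$, and multiply by $\mu$. For conjugate symmetric data, averaging makes $f$ real.

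We also use Smirnov's theorem [10, Ch. II]. The Smirnov class consists of the quotients of $\mathcal H_\infty$ functions by bounded outer functions. A function in this class whose boundary values are integrable against $d\omega/(1+\omega^2)$ is their Poisson integral. Recall that functions with positive real part are outer.

For a shift $w\in\mathbb C$ with $\Re w<\frac12$, let $V=V_{\tau,w}$ be the outer function with $V(1)>0$ and
$$|V(i\omega)|=\operatorname{dist}(w,C_\tau(\omega)).$$
This is the reciprocal of the weight in [1]. For $w=0$,
$$|V(i\omega)|^{-1}=\phi_\tau(\omega):=2\sin\big(\tfrac12\min\{|\omega|\tau,\pi\}\big).$$
Since $\frac12+1/(i\omega\tau)\in C_\tau(\omega)$, we have
$$\tfrac12-\Re w\le|V(s)|\le\Big|\tfrac12-w+\frac1{\tau s}\Big|,\qquad s\in\mathbb C_+. \tag{4}$$
The Poisson formula shows that $|V|$ is continuous up to the boundary except at $0$, with limit $\frac12-\Re w$ at infinity. By dominated convergence, $V(v_j)$ is continuous in $(\tau,w)$.

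Call $(\tau,w)$ *feasible* if the Pick matrix of the data
$$c_j=(\sigma_j-w)/V_{\tau,w}(v_j) \tag{5}$$
is positive definite. Decreasing $\tau$ increases $|V|$, so it preserves feasibility. The bounds of [1] are
$$\tau(w)=\sup\{\tau:(\tau,w)\text{ is feasible}\},\qquad \tau_0=\tau(0),\qquad \tau_{\rm sh}=\sup_{\Re w<1/2}\tau(w).$$
For a feasible pair, take a rational solution $f$ with $\|f\|_\infty<1$ and $f(0)=0$. By (4), $T=w+Vf$ is an interpolant. It satisfies (S1), and its cluster values $\zeta$ at $i\omega\ne0$ satisfy
$$|\zeta-w|<\operatorname{dist}(w,C_\tau(\omega)). \tag{6}$$
This recovers the inequality $\tau_{\rm sh}\le\tau_{\max}$ of [1].

Finally, define
$$\gamma=\inf\{\|g\|_\infty:\ g\in\mathcal H_\infty,\ g(p_j)=p_j,\ g(z_j)=0\}.$$
Since we may require $g$ to be rational with $g(0)=0$, this is the infimum of $\|sT\|_\infty$ over interpolants. Pick's theorem gives
$$\gamma^2=\lambda_{\max}(\Gamma^{-1}\Lambda\Gamma\Lambda^*),\qquad \Gamma=\Big[\frac1{v_j+\bar v_k}\Big],\quad \Lambda=\operatorname{diag}(\sigma_jv_j).$$
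The number $1/\gamma$ is the bound of [4] for the weight $\tau s$. If $\tau\|g\|_\infty<1$, then $g/(sV_{\tau,0})$ has the values (5) and norm less than one, because $\phi_\tau(\omega)\le\tau|\omega|$. Hence
$$1/\gamma\le\tau_0. \tag{7}$$
A change of time unit scales $\tau_{\max}$, $\tau(w)$ and $1/\gamma$ equally. We use this to normalize $\tau$ in the proofs.

## III. Bounding the maximum delay margin from above

**Theorem 2.** *For every plant as in Section II, $\tau_{\max}\le6\tau_0$ and $\tau_{\max}\le2\pi/\gamma$.*

The proof uses the following transformation, in which $D^2$ plays the role of the delay.

**Lemma 3.** *Let $T$ be an interpolant satisfying (S1). Let $D$ be a nonconstant Schur function, continuous at each point of $i\mathbb R$, with $D(0)=1$ and with $1/(1+D(i\omega))$ integrable against $d\omega/(1+\omega^2)$. Assume:*

**(H)** *If $\zeta$ is a cluster value of $T$ at $i\omega$ with $\Re\zeta\ge\frac12$, if $d=D(i\lambda\omega)$ with $\lambda\in[0,1]$, and if $r^2=1-\zeta+\zeta d^2$, then $r\ne0$ and $|1-r|\ne|r+d|$.*

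*Then $D(p_j)\neq0$, and there is a Schur function $g$ with*
$$g(p_j)=U(p_j),\qquad g(z_j)=0,\qquad\text{where } U=\frac{1-D}{2D}.$$

*Proof.* If $\Re\zeta<\frac12$ and $|d|\le1$, then $1-\zeta+\zeta d^2\ne0$, since $|\zeta|<|1-\zeta|$. Together with (H), this allows us to apply Lemma 9 in Appendix A. It shows that $1-T(s)+T(s)D(\lambda s)^2$ is bounded away from zero for $(\lambda,s)\in[0,1]\times\mathbb C_+$. Let $\rho_\lambda(s)$ be its continuous square root with $\rho_0=1$, and put $\rho=\rho_1\in\mathcal H_\infty$. Continuity in $\lambda$ gives
$$\rho(z_j)=1,\qquad \rho(p_j)=D(p_j)\ne0. \tag{8}$$

We claim that
$$|1-\rho|<|\rho+D|\quad\text{almost everywhere on } i\mathbb R. \tag{9}$$
Fix $\omega$ such that $T$ has a nontangential limit $\zeta$ at $i\omega$ and $d=D(i\omega)\ne-1$. Then $\rho_\lambda$ has a nontangential limit $r_\lambda$ there, continuous in $\lambda$.

Suppose first that $\Re\zeta\ge\frac12$. The inequality $|1-r_\lambda|<|r_\lambda+D(i\lambda\omega)|$ holds at $\lambda=0$, and by (H) it persists up to $\lambda=1$.

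Suppose next that $\Re\zeta<\frac12$. Then $\ell=\zeta/(1-\zeta)$ lies in the open unit disc, and $r_1$ equals
$$r(\ell)=\sqrt{1+\ell d^2}\big/\sqrt{1+\ell},$$
with principal roots. At $\ell=0$ we have $|1-r|<|r+d|$, so it suffices to exclude equality for all $|\ell|<1$. We have the identity
$$(1-r)(1+r)=\ell\,(r+d)(r-d).$$
If $|1-r|=|r+d|$, this common value is nonzero because $d\ne-1$. Hence $|1+r|=|\ell||r-d|$. Here $r\neq d$, again because $d\ne-1$, so $|1+r|<|r-d|$. Adding squares gives $2+2|r|^2<2|d|^2+2|r|^2$, which is impossible. This proves (9).

Now put $M=(2\rho+D-1)/(1+D)$. Since $1+D$ is outer, $M$ is in the Smirnov class, and its boundary values are integrable by assumption. We have
$$g:=\frac{1-M}{1+M}=\frac{1-\rho}{\rho+D},$$
so (9) says that $\Re M>0$ almost everywhere on the axis. By Smirnov's theorem $\Re M>0$ in $\mathbb C_+$. Thus $g$ is a Schur function, and (8) gives its values at the nodes. ∎

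*Proof of Theorem 2.* Let $T$ be a $\tau$-admissible interpolant, and normalize $\tau=2\pi$. We must show that $\gamma\le1$ and $\tau_0\ge\pi/3$. Take the Schur function
$$D(s)=\frac{1-s}{1+s}\cdot\frac1{s+\sqrt{1+s^2}}, \tag{10}$$
with the principal root. Lemma 10 in Appendix B gives the required integrability. It also shows that, for $|\omega|\le1$, $D(i\omega)=e^{-i\psi(\omega)}$ with $\psi(\omega)$ between $0$ and $\pi\omega$.

We verify (H). By Lemma 1, $\Re\zeta\ge\frac12$ forces $|\omega|<1$. Hence $d=e^{-i\psi}$ with $\psi$ between $0$ and $\pi\omega$. If $\psi=0$, then $r=\pm1$ and (H) holds. Otherwise, note that
$$|r+d|^2-|1-r|^2=4\cos(\psi/2)\,\Re(re^{i\psi/2}).$$
A failure of (H) therefore makes
$$r^2e^{i\psi}=\cos\psi+i(1-2\zeta)\sin\psi$$
real and nonpositive. Then $i(1-2\zeta)$ is real, and the right hand side vanishes at some $\psi'$ between $0$ and $\psi$. This means that $1-\zeta+\zeta e^{-2i\psi'}=0$, with $2\psi'/\omega\in[0,2\pi]$, contrary to (S2).

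Let $g$ be the function from Lemma 3. By Lemma 10,
$$|U(i\omega)|\ge\max\{|\omega|,\phi_{\pi/3}(\omega)\}, \tag{11}$$
with strict inequality for $|\omega|>1$. Since $1-D$ is outer, $1/U$ is in the Smirnov class. Thus $sg/U$ and $g/(UV_{\pi/3,0})$ are Schur functions. The first shows that $\gamma\le1$. The second has the values (5) and is not inner, so $(\pi/3,0)$ is feasible. ∎

## IV. What a constant shift can achieve

### A. The largest possible gain

**Theorem 4.** *For every plant as in Section II, $\tau_{\rm sh}\le4/\gamma\le4\tau_0$.*

*Proof.* Let $(\tau,w)$ be feasible, normalize $\tau=2$, and take the interpolant $T$ satisfying (6). We apply Lemma 3 with $D=1/(1+s)$, for which $|1+D|\ge1$ and $U=s/2$.

In checking (H) we may assume $\omega>0$ and $\nu:=\lambda\omega>0$. Indeed, $d=1$ is trivial and negative frequencies are handled by conjugation. If $\Re\zeta\ge\frac12$, the point $\frac12+i\Im\zeta$ is at least as close to $w$ as $\zeta$ is. By (6) it is not on the cut. Hence $\omega<\pi$ and
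$$\Im\zeta>-\tfrac12\cot\omega\ge-\tfrac12\cot\nu\ge-\frac1{2\nu}+\frac\nu6. \tag{12}$$
On the other hand, $\zeta=(1-r^2)/(1-d^2)$ with $d=1/(1+i\nu)$. If $r=0$, then
$$\Im\zeta=-\frac{2}{\nu(4+\nu^2)}.$$
If $|1-r|=|r+d|$, then $2r=1-d+iy(1+d)$ for some real $y$, and
$$\zeta=\frac{3+y^2}4-i\,\frac{1+\nu y+y^2}{2\nu}.$$
In both cases $\Im\zeta\le-1/(2\nu)+\nu/8$, contradicting (12).

Lemma 3 now gives $\gamma\le2=4/\tau$. The second inequality is (7). ∎

### B. When the shifted bound is exact

If $n=1$, write $p=p_1$, which is real, and define
$$\tau_*=\frac2p-\sum_{j=1}^m\frac2{z_j},\qquad A(s)=\frac{p-s}{p+s}\prod_{j=1}^m\frac{z_j+s}{z_j-s}.$$
If $n\ge2$, put $\tau_*=0$.

**Theorem 5.** *For every plant as in Section II:*

*(a) $\tau(w)<\tau_{\max}$ for each shift $w$.*

*(b) $\tau(w)\to\max\{\tau_*,0\}$ as $w\to-\infty$ along the real axis.*

*(c) $\tau_{\rm sh}=\tau_{\max}$ if and only if*
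$$n=1,\qquad \tau_*>0,\qquad A(i\omega)\ne1\ \text{ for } 0<\omega<2\pi/\tau_*. \tag{13}$$
*In that case both equal $\tau_*$.*

*Proof.* By continuity, the Pick matrix at $(\tau(w),w)$ is positive semidefinite. Part (a) therefore follows from Lemma 12(i) in Appendix C. We prove the rest in five steps.

*Step 1: a limiting Pick matrix.* For $\tau>0$ put $X_j=1/(\tau v_j)$, $Y_j=\sigma_j-\frac12$ and $\xi_j=X_j-Y_j$. Let $u$ be the column with entries $1/v_j$, and let $\Gamma_p,\Gamma_z$ be the diagonal blocks of $\Gamma$ for the poles and zeros. Define
$$Q:=\Big[\frac{\xi_j+\bar\xi_k}{v_j+\bar v_k}\Big]=\frac1\tau uu^*+\operatorname{diag}(-\Gamma_p,\Gamma_z).$$
We claim that
$$Q\succeq0\iff\tau\le\tau_*,\qquad Q\succ0\iff\tau<\tau_*. \tag{14}$$
If $n\ge2$, the form $Q$ is negative on a vector supported on the poles and orthogonal to $u$. If $n=1$, the block of $Q$ belonging to the zeros is positive definite. Its Schur complement is
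$$\frac1{p^2(\tau+\beta)}-\frac1{2p},\qquad \beta=u_z^*\Gamma_z^{-1}u_z,$$
where $u_z$ is the corresponding part of $u$. With $J=\operatorname{diag}(1/z_j)$ we have $J\Gamma_z+\Gamma_zJ^*=u_zu_z^*$. Multiplying by $\Gamma_z^{-1}$ and taking traces gives $\beta=\sum_j2/z_j$. This proves (14).

*Step 2: large shifts.* Write $c=\frac12-w=a+ib$. If $(\tau,w)$ is feasible, (4) shows that the data $(c+Y_j)/(c+X_j)$ have a Schur solution. Their Pick matrix is congruent to $aQ+bQ'+E$, where
$$Q'=\Big[\frac{i(\bar\xi_k-\xi_j)}{v_j+\bar v_k}\Big],\qquad E=\Big[\frac{X_j\bar X_k-Y_jY_k}{v_j+\bar v_k}\Big].$$
Since the plant is real, we may also replace $c$ by $\bar c$. Thus
$$aQ\pm bQ'+E\succeq0. \tag{15}$$
If $\tau>\tau_*$, this fails for large $a$, by (14).

Conversely, let $0<\tau<\tau_*$, $b=0$ and $a>\frac12$. Put $a'=(a^2-\frac14)^{1/2}$. We have $|V(i\omega)|^2=a^2+\frac14\cot^2(\omega\tau/2)$ for $0<|\omega|\tau\le\pi$, and $|V(i\omega)|=a$ for larger $|\omega|$. Since $\cot^2\nu\ge\nu^{-2}-1$, it follows that $|V(s)|\ge|a'+1/(\tau s)|$.

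Hence $(\tau,w)$ is feasible if the data $(a+Y_j)/(a'+X_j)$ have a positive definite Pick matrix. That matrix is congruent to $aQ+O(1)$, which is positive definite for large $a$. This proves (b).

*Step 3: the limiting design.* Let $n=1$ and $\tau=\tau_*>0$. Define $T_*$ and $Z$ by
$$T_*=\frac1{1-A}=\frac12+\frac1{\tau_*s}-Z.$$
We have $A(-s)=1/A(s)$ and $A(s)=1-\tau_*s+O(s^2)$. Hence $Z$ is real, odd, regular at $0$ and of degree at most $m$. Also $Z(v_j)=\xi_j$.

By (14), $Q$ is positive semidefinite and singular. After a Cayley transform, Pick's theorem gives a rational $\tilde Z$ of degree at most $m$ with $\tilde Z(v_j)=\xi_j$, with $\Re\tilde Z\ge0$ in $\mathbb C_+$, and with imaginary values on the axis. The functions $Z$ and $\tilde Z$ agree at the $2m+2$ points $v_j$ and $-\bar v_j$, so they coincide. Therefore $Z$ has the Foster form
$$Z(s)=k_\infty s+\sum_l\frac{k_ls}{s^2+\omega_l^2},\qquad k_\infty\ge0,\quad k_l,\omega_l>0. \tag{16}$$
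The last condition in (13) says exactly that all $\omega_l\ge2\pi/\tau_*$.

*Step 4: sufficiency of (13).* By (b) it is enough to prove $\tau_{\max}\le\tau_*$. Suppose that $T$ is a $\tau$-admissible interpolant with $\tau>\tau_*$. The function $T_*-T$ vanishes at the $m+1$ nodes, and is not identically zero because $T_*$ is unbounded. For small $\delta>0$, the function $T(s+\delta)$ is still $\tau$-admissible, by (S1) and compactness. By Hurwitz's theorem,
$$\Phi(s)=T_*(s)-T(s+\delta)$$
then has at least $m+1$ zeros in $\mathbb C_+$. We count them using a large half disc, indented at $0$ and at the points $\pm i\omega_l$.

Put $\Omega=2\pi/\tau$. For $0<\omega\le\Omega$, (16) gives $\Im Z(i\omega)\ge0$. Thus $T_*(i\omega)$ and all points vertically below it lie on the cut, so $\Phi(i\omega)\notin i[0,\infty)$. The conjugate statement holds for negative $\omega$, and $s\Phi(s)\to1/\tau_*$ as $s\to0$. Hence $s\Phi$ avoids $(-\infty,0]$ on the part of the contour between $-i\Omega$ and $i\Omega$. There $\operatorname{Arg}(s\Phi)-\operatorname{Arg}s$ is a continuous argument of $\Phi$. It is the principal argument at both ends, since $\Re\Phi(\pm i\Omega)>0$ by Lemma 1.

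On the remaining straight parts of the contour we also have $\Re\Phi>0$. The same holds on the large semicircle if $k_\infty=0$.

This leaves at most $m$ semicircles, one for each pole of $Z$, including a possible pole at infinity. On each, the argument changes by $\pm\pi+o(1)$, and $\Re\Phi>0$ at both ends. The difference between a continuous argument and the principal one therefore changes by $0$ or $\pm2\pi$. So $\Phi$ has at most $m$ zeros, a contradiction.

*Step 5: necessity of (13).* If $n+m=1$, then (13) holds. Let $n+m\ge2$ and suppose that $\tau(w_k)\to\tau_{\max}$.

The sequence $w_k$ has no limit point $w$ with $\Re w<\frac12$. Otherwise the Pick matrix at $(\tau_{\max},w)$ would be positive semidefinite, contrary to Lemma 12(i).

It has no limit point with $\Re w=\frac12$ either. Along such a subsequence, for fixed $\tau<\tau_{\max}$, the boundary modulus of $V$ tends to zero on $|\omega|\ge2\pi/\tau$ and is dominated as in (4). Hence $V(p_1)\to0$, whereas feasibility requires $|V(p_1)|>|1-w_k|>\frac12$.

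Thus $|w_k|\to\infty$. The equality $Q'=0$ implies $\xi_1=\xi_2$, which holds for at most one $\tau$. Fix any other $\tau<\tau_{\max}$. For large $k$, (15) gives
$$a_kQ+E\succeq0,\qquad |b_k|\,\|Q'\|\le\|a_kQ+E\|.$$
The second inequality forces $a_k\to\infty$, and then the first gives $Q\succeq0$. By (14), $\tau_{\max}\le\tau_*$. Hence $n=1$ and, by (b), $\tau_{\max}=\tau_*>0$. Finally, Lemma 12(ii) excludes any $\omega_l<2\pi/\tau_*$. ∎

## V. Extremal examples

### A. Systems with one real unstable pole

For $P=1/(s-p)$ we have $\gamma=p$ and $\tau_{\max}=2/p$, by [5] or Theorem 5. Thus $\tau_{\max}=2/\gamma$ can occur.

Next let $P=(s-z)/(s-p)$. If $z>p$, then $Z$ has degree at most one, so (13) holds and the shifted bound tends to $\tau_{\max}=2/p-2/z$ as $w\to-\infty$. If $z<p$, it tends to zero, and $\tau_{\rm sh}<\tau_{\max}$. This explains both behaviours seen in [1, Sec. V-A].

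Now fix $p$ and let $z\downarrow p$. Put $W=1/V_{1,0}$. By the Schwarz–Pick lemma, $(\tau,0)$ is feasible exactly when
$$|W(\tau p)|<\frac{z-p}{z+p}.$$
The left hand side is nondecreasing in $\tau$. Since $\phi_1(\omega)/|\omega|\to1$ at the origin, the Poisson formula gives $|W(s)|/s\to1$ as $s\downarrow0$. Therefore
$$\tau_0\sim\frac{z-p}{p(z+p)},\qquad \frac{\tau_{\rm sh}}{\tau_0}\sim\frac{2(z+p)}z\to4.$$
So the constant in Theorem 4 is sharp.

### B. A system with complex poles near the imaginary axis

**Proposition 6.** *Let $P_\varepsilon(s)=(s-1/\varepsilon)/((s-\varepsilon)^2+1)$. As $\varepsilon\downarrow0$,*
$$\frac{\tau_{\max}}{\tau_0}\to6,\qquad \gamma\tau_{\max}\to2\pi,\qquad \liminf\frac{\tau_{\max}}{\tau_{\rm sh}}\ge\frac{2\pi}{\arccos(1/3)}>5.1.$$

*Proof.* Clearly $\gamma\ge|\varepsilon+i|>1$. In view of Theorem 2, it suffices to show that
$$\liminf\tau_{\max}\ge2\pi,\qquad \limsup\tau_0\le\frac\pi3,\qquad \limsup\tau_{\rm sh}\le\arccos\tfrac13 .$$
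The value $2\pi$ is the upper bound of [5] for poles at $\pm i$.

Fix $\tau<2\pi$ and $\Omega\in(1,2\pi/\tau)$. For small $\eta>0$ let
$$S(s)=\frac{(s^2+1)(s+\eta^{-2})}{(s+\eta)^3}.$$
We show that $T=1-S$ is $\tau$-admissible. Since $T(\infty)=0$, only (S2) needs checking, and by symmetry only for $\omega>0$.

For $\omega\ge\Omega$ and small $\eta$,
$$
\Re S(i\omega)=\frac{(\omega^2-1)\big(\omega^4+3(\eta^{-1}-\eta^2)\omega^2-\eta\big)}{(\omega^2+\eta^2)^3}
\ge\frac{(1-\omega^{-2})(1+\eta^{-1}\omega^{-2})}{(1+\eta^2)^3}>\frac12 .
$$
Here the last numerator is at least one when $\eta\le1-\Omega^{-2}$.

For $0<\omega<\Omega$, the value $S(i\omega)$ is a positive multiple of $(1-\omega^2)e^{-i\alpha}$, where
$$\alpha=3\arctan(\omega/\eta)-\arctan(\eta^2\omega)\in(0,3\pi/2).$$
If $T(i\omega)$ is on the cut, then $\Re S=\frac12$ and $-\tan\alpha\ge\cot(\omega\tau/2)$. On $[\frac12,\Omega]$ this is impossible for small $\eta$, because $\tan\alpha\to+\infty$ uniformly. For $\omega<\frac12$, the condition $\Re S>0$ forces $\alpha<\pi/2$, while $\cot(\omega\tau/2)>0$. So $T$ is admissible.

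Fix $\eta$, and let $S_\varepsilon$ be $S$ with $s^2+1$ replaced by $(s-\varepsilon)^2+1$. The functions $1-S_\varepsilon/S_\varepsilon(1/\varepsilon)$ are interpolants for $P_\varepsilon$ and converge uniformly to $T$. They are therefore $\tau$-admissible for small $\varepsilon$. Hence $\liminf\tau_{\max}\ge2\pi$.

For the other two bounds, fix $\tau\in(0,\pi)$ and suppose that $(\tau,w_\varepsilon)$ is feasible for $P_\varepsilon$ along a sequence $\varepsilon\to0$. The diagonal of the Pick matrix gives
$$|1-w_\varepsilon|<|V(\varepsilon\pm i)|,\qquad |w_\varepsilon|<|V(1/\varepsilon)|. \tag{17}$$
Write $\frac12-w_\varepsilon=a_\varepsilon+ib_\varepsilon$ and $X=1/(\tau(\varepsilon+i))$. Using (4) at both poles, we get
$$a_\varepsilon(1-2\Re X)+2|b_\varepsilon||\Im X|<|X|^2.$$
As $X\to-i/\tau$, the shifts are bounded. Pass to a subsequence with limit $w=\frac12-a-ib$.

For any $\delta>0$ we eventually have $|V(i\omega)|\le\operatorname{dist}(w,C_\tau(\omega))+\delta$ for all $\omega$. The Poisson formula for $\log|V|$ and (17) then give
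$$|1-w|\le\operatorname{dist}(w,C_\tau(\pm1)),\qquad |w|\le a.$$
The second inequality yields $a\ge\frac14$. In the first, bound the two distances by the distances to the end points of the cuts, square, and average. The result is
$$\cot^2(\tau/2)\ge1+4a\ge2,$$
that is, $\tau\le\arccos\frac13$. If all $w_\varepsilon=0$, then $a=\frac12$ and we get $\tau\le\pi/3$. ∎

## VI. On the control implementation

The weight in [1] is irrational, so an approximation may be needed to obtain a rational controller. The next theorem gives a bound strictly larger than $\tau_0$ together with an explicit rational controller. By Section V-A, the constant in $2/\gamma\le\tau_{\max}$ cannot be increased.

**Theorem 7.** *For every plant as in Section II, $\tau_0<2/\gamma\le\tau_{\max}$. For each $\tau<2/\gamma$, a proper real rational controller stabilizes $Pe^{-ts}$ for all $t\in[0,\tau]$.*

*Proof.* For the first inequality normalize $\tau_0=2$. The data (5) for $(2,0)$ have a Schur solution $f$. Put $T=V_{2,0}f$. For $\omega\ne0$ we have $\phi_2(\omega)>2|\omega|/\sqrt{1+\omega^2}$. Hence $k=2sT/(1+s)$ is a Schur function with $|k|<1$ almost everywhere on the axis. The same holds for
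$$g=\frac k{2-k}=\frac{sT}{1+s-sT}.$$
Since $g(p_j)=p_j$, $g(z_j)=0$ and $g$ is not inner, we get $\gamma<1=2/\tau_0$.

For the remaining assertions normalize $\tau=2$, so that $\gamma<1$. Choose a strictly proper real rational $f$ with $\|f\|_\infty<1$, $f(p_j)=p_j$ and $f(z_j)=f(0)=0$. Set
$$T=\frac{f(1+sf)}{s(1+f^2)},\qquad K=\frac{f(1+sf)}{P\,(s-f)}.$$
Then $T$ is the interpolant corresponding to $K$, and $K$ is proper if the relative degree of $f$ is large enough. Moreover,
$$(1+f^2)H_t=1-\frac{1-e^{-ts}}s\,f+e^{-ts}f^2. \tag{18}$$
At $s=i\omega$ the right hand side equals $1-2\kappa x+x^2$, where $x=e^{-i\omega t/2}f(i\omega)$ and $\kappa=\sin(\omega t/2)/\omega$. For $t\in[0,2]$ we have $|\kappa|\le1$, so both roots of this quadratic lie on the unit circle. Its modulus is therefore at least $(1-\|f\|_\infty)^2$.

Replace $f$ by $\lambda f$, $0\le\lambda\le1$, on the right of (18). This gives a norm continuous path in $\mathcal H_\infty$ that starts at $1$ and obeys the same lower bound on the axis. The inverses along the path are thus uniformly bounded wherever they exist. The set of $\lambda$ for which they exist is then both open and closed, so $H_t$ is invertible. ∎

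Theorem 2 also has a consequence for time-varying delays. Kao and Lincoln [11] showed that a nominally stable loop remains $L_2$-stable under every time-varying delay with values in $[0,h]$, provided that $h\|sT\|_\infty<1$.

**Corollary 8.** *For every plant as in Section II and every $h<\tau_{\max}/(2\pi)$, some proper real rational controller gives $L_2$-stability for all time-varying delays with values in $[0,h]$.*

*Proof.* By Theorem 2, $h\gamma<1$. Choose a real rational $g$ as in the definition of $\gamma$, with $h\|g\|_\infty<1$, $g(0)=0$ and large relative degree. Take $T=g/s$. ∎

## VII. Conclusions and future directions

For the plants considered here, the unshifted bound of [1] determines the maximum delay margin within the sharp factor six, whatever the numbers of poles and zeros. A constant shift gains at most the sharp factor four. It closes the gap only in the limit, and only under condition (13).

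We have not determined the worst case of $\tau_{\max}/\tau_{\rm sh}$. Our results place it between $2\pi/\arccos(1/3)$ and $6$. It would also be of interest to know whether a version of Lemma 3 holds for multivariable plants.

## Appendix

### A. Admissibility

**Lemma 9.** *Let $T\in\mathcal H_\infty$ satisfy (S1). Let $\Delta_\lambda$, $\lambda\in[0,1]$, be Schur functions with $\Delta_0=1$, jointly continuous in $\lambda$ and in $s$ with $\Re s\ge0$. Suppose that $1-\zeta+\zeta\Delta_\lambda(i\omega)\ne0$ for all $\lambda$, all $\omega$ and all cluster values $\zeta$ of $T$ at $i\omega$. Then $1-T+T\Delta_\lambda$ is bounded away from zero on $[0,1]\times\mathbb C_+$.*

*Proof.* For large $|s|$ the modulus is at least $|1-T|-|T|$, which has a positive lower bound by (S1). By the hypothesis and compactness, there is also a positive lower bound near each bounded part of the axis. So such a bound holds outside a compact subset of $\mathbb C_+$ that does not depend on $\lambda$. By the argument principle the number of zeros is constant in $\lambda$, and there are none at $\lambda=0$. ∎

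*Proof of Lemma 1.* Admissibility implies invertibility by Lemma 9 with $\Delta_\lambda=e^{-\lambda\tau s}$.

Conversely, let all $H_t$ be invertible. Then (S2) is immediate. The closed sets $\{t:|H_t|\ge1/k\text{ on }\mathbb C_+\}$, $k\in\mathbb N$, cover $[0,\tau]$. By Baire's theorem one of them contains an interval. For large $|\omega|$, the point $e^{-i\omega t}$ covers the unit circle as $t$ runs over this interval. Every cluster value at such $i\omega$ therefore satisfies $\big||1-\zeta|-|\zeta|\big|\ge1/k$, and hence $|1-2\Re\zeta|\ge1/k$. By connectedness, the sign of $1-2\Re\zeta$ is constant on each of the two rays of large frequencies.

Suppose that $\Re\zeta>\frac12$ on one ray. Define $\log H_\tau$ by continuation in $t$ from $\log H_0=0$. At almost every point of that ray,
$$H_t(i\omega)=\zeta e^{-i\omega t}\Big(1+\frac{1-\zeta}\zeta e^{i\omega t}\Big),\qquad \Big|\frac{1-\zeta}\zeta\Big|<1,$$
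so $|\Im\log H_\tau(i\omega)+\omega\tau|<\pi$. But $\log H_\tau$ has bounded real part, so its boundary values are square integrable against $d\omega/(1+\omega^2)$. This is a contradiction. Thus $\Re\zeta\le\frac12-\frac1{2k}$ on both rays, and the Poisson formula gives (S1).

Now let $T$ be admissible. Its cluster values at $|\omega|\ge2\pi/\tau$ avoid the line $\Re\zeta=\frac12$. By connectedness and (S1), they lie to its left. Finally, suppose that $1-\zeta_k+\zeta_ke^{-i\omega_kt_k}=0$ for some $t_k\downarrow\tau$ and cluster values $\zeta_k$ at $i\omega_k$. Then $\Re\zeta_k=\frac12$, so the $\omega_k$ are bounded by (S1). A limit point contradicts (S2). Hence $T$ is admissible for some larger $\tau$. ∎

### B. Estimates for the function (10)

**Lemma 10.** *Let $D$ be given by (10). For $|\omega|\le1$, $D(i\omega)=e^{-i\psi(\omega)}$ with $\psi(\omega)$ between $0$ and $\pi\omega$. The function $1/(1+D(i\omega))$ is integrable against $d\omega/(1+\omega^2)$. Inequality (11) holds, strictly for $|\omega|>1$.*

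*Proof.* By symmetry take $\omega\ge0$, and write $\phi=\phi_{\pi/3}$.

Let $\omega\le1$. Then $\psi=\arcsin\omega+2\arctan\omega$. The function $\pi\omega-\psi$ vanishes at $0$ and $1$. Its derivative
$$\pi-(1-\omega^2)^{-1/2}-2(1+\omega^2)^{-1}$$
is positive at $0$ and concave as a function of $\omega^2$. It therefore changes sign only once, and $\psi\le\pi\omega$ follows.

With $c=\sqrt{1-\omega^2}$ we have $\cos\psi=(c^3-2\omega^2)/(1+\omega^2)$. Hence
$$\tfrac14|1+D|^2=1-|U|^2=\frac{c^2(1+c)}{2(1+\omega^2)}.$$
This gives $|1+D|\ge c$ and $|U|^2\ge2\omega^2/(1+\omega^2)\ge\omega^2$. The product formula for the sine gives
$$\frac{\phi(\omega)}\omega=\frac{\sin(\pi\omega/6)}{\omega\sin(\pi/6)}=\prod_{k\ge1}\Big(1+\frac{c^2}{36k^2-1}\Big)\le e^{c^2/20}.$$
Since $e^{c^2/10}\le(1-c^2/2)^{-1}=2/(1+\omega^2)$, we obtain $\phi\le|U|$.

Let $\omega>1$, and put $b=\sqrt{\omega^2-1}$ and $y=\omega+b$. Then $1/D=iy(1+i\omega)/(1-i\omega)$. Thus $|1+D|\ge1-1/y\ge b/(2\omega)$, which completes the proof of integrability. Using $y^2+1=2\omega y$, we find
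$$|U|^2=\frac{\omega y(\omega^2+3)}{2(\omega^2+1)}>\omega^2,$$
where the inequality is equivalent to $\omega^2+3>\omega b$. Finally, $\phi(\omega)\le\omega$ for $\omega\ge1$, since $\phi$ is concave on $[0,\infty)$ with $\phi(0)=0$ and $\phi(1)=1$. ∎

### C. Strict improvement

A design that stays away from the cuts on one frequency interval can be improved.

**Lemma 11.** *Let $\tau,\kappa>0$, and let $I\subset\mathbb R$ be a compact interval of positive length. Suppose that for all small $\varepsilon>0$ there is $T_\varepsilon\in\mathcal H_\infty$ such that*

- *$T_\varepsilon(v_j)=\sigma_j+O(\varepsilon)$;*
- *$\limsup_{|s|\to\infty}\Re T_\varepsilon\le\frac12-\kappa\varepsilon$;*
- *the cluster values at each $i\omega$ have distance at least $\kappa\varepsilon$ from $C_\tau(\omega)$, and at least $\kappa$ if $\omega\in I$.*

*Then $\tau<\tau_{\max}$.*

*Proof.* Let $B$ be outer, with boundary modulus $2$ on $I$ and $1$ elsewhere. Then $q=\min_j|B(v_j)|>1$. Fix $R_j\in\mathcal H_\infty$ with $R_j(v_k)=\delta_{jk}$. For $L\in\mathbb N$ put
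$$G=B^L\sum_j\big(\sigma_j-T_\varepsilon(v_j)\big)B(v_j)^{-L}R_j.$$
Then $T_\varepsilon+G$ is an interpolant, and $|G|\le c\,\varepsilon q^{-L}|B|^L$ with $c$ independent of $\varepsilon$ and $L$. Choose $L$ with $cq^{-L}<\kappa$, and then a small $\varepsilon<2^{-L}$. We have $|B|\le2$ everywhere, and $|B|\to1$ at infinity and at boundary points outside $I$. Hence $T_\varepsilon+G$ is $\tau$-admissible, and Lemma 1 gives $\tau<\tau_{\max}$. ∎

**Lemma 12.** *We have $\tau<\tau_{\max}$ in each of the following cases:*

*(i) the Pick matrix of the data (5) is positive semidefinite for some $w$ with $\Re w<\frac12$;*

*(ii) $n=1$, $\tau=\tau_*>0$, and some $\omega_l$ in (16) is less than $2\pi/\tau_*$.*

*Proof.* (i) Let $f$ be a rational Schur solution, and put $T=w+Vf$. On a short interval $(0,\omega_0)$, the unique point of the cut nearest to $w$ is its end point $1/(1-e^{-i\omega\tau})$. There $|V(i\omega)|$ is real analytic and positive, so $V$ and $T$ continue analytically across the interval.

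Since $|T-w|\le|V|$, the value $T(i\omega)$ can meet the cut only at that end point. It cannot do so on the whole interval, since then $T=1/(1-e^{-\tau s})$, contradicting $T(p_1)=1$. So $T$ has positive distance from the cuts on some compact subinterval $I$. Put
$$T_\varepsilon=w+(1-\varepsilon)\frac s{s+\varepsilon}Vf.$$
These functions are bounded by (4), have interpolation errors $O(\varepsilon)$, and converge to $T$ uniformly on $I$. Also $|T_\varepsilon-w|\le(1-\varepsilon)|V|$. This leaves a margin of at least $\varepsilon(\frac12-\Re w)$ at every frequency and at infinity. Lemma 11 applies.

(ii) As $\omega\downarrow\omega_l$, we have $\Im T_*(i\omega)\to+\infty$, while the end point of the cut stays finite. So $T_*$ has positive distance from the cuts on a compact interval $I$ to the right of $\omega_l$. Put
$$T_\varepsilon=\frac12-\varepsilon+\frac{1-\varepsilon}{\tau(s+\varepsilon^4)}-\frac Z{1+\varepsilon Z}.$$
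The function $Z/(1+\varepsilon Z)$ is bounded and has nonnegative real part in $\mathbb C_+$. Thus $T_\varepsilon\in\mathcal H_\infty$. Its interpolation errors are $O(\varepsilon)$, and it converges to $T_*$ uniformly on $I$.

For $\omega^2\ge2\varepsilon^3/\tau$, and at infinity, we have $\Re T_\varepsilon\le\frac12-\frac\varepsilon2$. For smaller nonzero $|\omega|$,
$$|T_\varepsilon(i\omega)|\le\frac{1-\varepsilon}{\tau|\omega|}+O(1),$$
whereas every point of the cut has modulus at least $1/(\tau|\omega|)$. The distance to the cut is then at least $(2\tau\varepsilon)^{-1/2}-O(1)$. Again Lemma 11 applies. ∎
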